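# The Memory Cost of Node Coverage in Testing Nondeterministic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *node coverage game*, a tester tries to visit many nodes of a graph, while a nondeterministic *software under test* (*SUT*) tries to keep this number low. We show that the coverage guaranteed by an optimal tester can be almost entirely out of reach for testers with little memory or a small test suite. For every fixed $\varepsilon>0$, there are games with $n$ nodes in which $(1-\varepsilon)n$ nodes can be guaranteed, but every deterministic tester with $s$ bits of memory can be held to $O(s\log^3(2+n/s))$ nodes forever. This is tight up to a factor polylogarithmic in $n/s$. The bound also applies to deterministic selection, with unlimited memory, from $2^s$ deterministic adaptive test cases. For $s\ge\log n$ and a fixed polynomial number of test runs, similar games hold randomized testers to the same bound, up to a factor $O(\log n)$, with high probability. Finally, we give games in which nearly optimal coverage, with constant probability, requires the product of the suite size and the number of runs to be $2^{\Omega(n)}$.

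## 1 Introduction

Coverage is a standard measure of progress in software testing. When the *software under test* (*SUT*) is nondeterministic, the coverage obtained depends on its responses as well as on the test inputs. Wang, Wu, Schewe, and Huang [13] model this situation as a *node coverage game* (*NC-game*). The tester (he) and the SUT (she) move a pebble through a graph with $n$ nodes. The *maximal coverage guarantee* (*MCG*) is the number of distinct nodes that he can visit whatever she does.

Wang et al. prove that deciding whether the MCG is at most a given number is NP-complete, and they regard coverage below the MCG as a sign of deficient test execution. For practical testing, they propose to execute test cases from a fixed suite repeatedly, selecting them according to the coverage obtained so far. They compare several selection rules with a random walk.

We ask how close to the MCG such methods can get. We allow any selection rule, and we allow each test case to be an arbitrary strategy that reacts to the SUT. We restrict only the number of test cases, which we call the *size* of the test plan. A tester with $s$ bits of memory is a special case of a plan of size $2^s$.

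We make three contributions. Here $\varepsilon\in(0,1)$ is any fixed constant.

- There are games with MCG at least $(1-\varepsilon)n$ in which every deterministic plan of size $2^s$ can be held to $O(s\log^3(2+n/s))$ nodes, however long it runs. Deterministic plans of polynomial size thus guarantee only $O(\log^4 n)$ nodes, and they need size $2^{\Omega(n)}$ to guarantee even 1% of the MCG.
- Randomization helps little within a polynomial budget. For every constant $a$, there are games with MCG at least $(1-\varepsilon)n$ in which one randomized SUT holds every plan of size $n^a$ to $O(\log^5 n)$ nodes for $n^a$ runs, with probability at least $1-1/n$. This is one point of a general trade-off between size, budget, and coverage.
- For some constant $\delta>0$, there are games in which a plan of size $M$ comes within $\delta n$ of the MCG in $b$ runs with probability at most $Mb\,2^{-\delta n}$. This holds against a suitable memoryless deterministic SUT.

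None of these bounds relies on a complexity assumption.

Section 2 reviews related work, and Section 3 recalls NC-games. Section 4 defines test plans. Section 5 presents the first two results, and Section 6 the third. Complete proofs are in the appendices.

## 2 Related work

Besides [13], the closest work is that of Chatterjee, de Alfaro, and Majumdar [2] on covering propositions that label the nodes. They show that the tester's problem is PSPACE-complete in general and coNP-complete for systems that can be re-initialized. For the latter, they point out that randomization circumvents the exponential memory required by deterministic testers. Their observation concerns optimal coverage. Our bounds apply to tiny fractions of the optimum, in the special case of node coverage, and they show that this use of randomization can require exponentially long tests.

Fijalkow and Horn [6] study games in which each of $k$ target sets must be visited. They show that $2^k-1$ memory states may be necessary, while $k$ states suffice for singleton targets. In particular, $n$ states suffice when the MCG equals $n$, so $\varepsilon$ cannot be zero in our first result. Bose et al. [1] extend this work with the computational complexity of maximizing the number of targets visited. We know of no earlier memory lower bound for approximate node coverage.

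The cost of producing an item not seen before is also studied in streaming, as *missing item finding* [11]. An additional difficulty in NC-games is that every node of a gadget built to confuse the tester counts towards his coverage.

Several of our tools are known. The layered random graphs of Section 5 resemble the monotone circuits for majority of Valiant [12] and of Hoory, Magen, and Pitassi [7]. The moment argument for Theorem 2 is the multi-instance technique used against algorithms with advice [3, 8]. Section 6 combines Moore's combination lock [9] with expander codes [10] and their stopping sets [4], a notion from the theory of Gallager's low-density parity-check codes [5].

## 3 Preliminaries

We write $[i,j]$ for $\{i,\ldots,j\}$. Logarithms are to base 2. The constants in $O_\varepsilon(\cdot)$ depend only on $\varepsilon$.

**Definition 1.** *(NC-game [13]) A game graph $G=\langle V_1,V_2,E\rangle$ is a finite directed graph in which every node has a successor. Its nodes are partitioned into tester nodes $V_1$ and SUT nodes $V_2$. An NC-game $\langle G,r\rangle$ starts with a pebble on the node $r$. In each step, the owner of the current node moves the pebble along an edge. The coverage of a play is the number of distinct nodes in it.* ∎

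This is the game of [13] with gain 1 at every node. A *strategy* selects the moves of a player from the play so far. It is *memoryless* if it uses only the current node. The MCG, written $\mathsf{mcg}(r)$, is the largest $c$ such that some tester strategy covers at least $c$ nodes against every SUT strategy.

**Definition 2.** *(Tester trap) A set $P$ of nodes is a tester trap if it contains all successors of each of its tester nodes, and some successor of each of its SUT nodes.* ∎

A *restart* lets the tester return the pebble to $r$ at any time. We allow restarts in all test plans, but our lower bounds on the MCG never use them. Our theorems therefore hold both with and without restart.

## 4 Test plans

A *run* is the part of a play from one visit to $r$ until the next, or the rest of the play if there is no next visit.

**Definition 3.** *(Test plan) A test case is a tester strategy for one run. It may use the whole history of that run, toss fresh coins, and restart. A test plan consists of a finite set of test cases, its suite, and a scheduler that selects a test case before each run. The scheduler may toss coins and may use everything that happened earlier, including all of the tester's earlier coin tosses. The size of the plan is the size of its suite. The plan is deterministic if neither the scheduler nor the test cases toss coins.* ∎

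Plans may depend on the game in any way. A random walk is a plan of size 1. The repetitive execution of a set of paths in [13] is also a plan: after cutting the paths at their visits to $r$, its size is at most their total length.

**Definition 4.** *(Finite-memory tester) A tester with $M$ states makes each decision from the current node and his current state. After each move, he computes a new state from the old state and that move. Both operations may toss fresh coins. He has $s$ bits of memory if $M\le2^s$.* ∎

Such a tester is a plan of size at most $M$, with one test case for each state in which a run may begin. Lower bounds on plan size are therefore also lower bounds on memory.

Recording the covered nodes gives the following standard upper bound (cf. [2, 6]).

**Proposition 1.** *In an NC-game with $n$ nodes, for every $c\in[1,\mathsf{mcg}(r)]$, some deterministic tester with at most $(en/c)^c$ states covers $c$ nodes within $c^2$ steps.*

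*Proof.* Consider the game on pairs $(v,S)$, where $v$ is the current node and $S\ni v$ is the set of covered nodes. The tester can force $|S|=c$. This is a reachability objective, so he can do so with a memoryless strategy on pairs, under which no pair repeats before the objective is met. Until then, a play meets fewer than $c$ sets $S$, each with fewer than $c$ nodes. The strategy stores only $S$, and $\sum_{i\le c}\binom ni\le(en/c)^c$. ∎

Thus $s\le n$ bits always guarantee $\min\{\mathsf{mcg}(r),\,\Omega(s/\log(2+n/s))\}$ nodes.

## 5 Coverage of small test plans

Our main result is that recording the covered nodes is, in the worst case, nearly the best use of memory. This is so even when almost the whole graph can be covered.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $K$ with the following property. For every $n\ge1$, there is an NC-game with $n$ nodes, out-degree at most 2, and $\mathsf{mcg}(r)\ge(1-\varepsilon)n$ such that, for every integer $s\ge1$ and every deterministic test plan of size at most $2^s$, some SUT strategy limits the coverage of the whole play to*
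$$K\,s\log^3(2+n/s).$$

By Proposition 1, this is tight for $s\le n$ up to a factor $O_\varepsilon(\log^4(2+n/s))$. For randomized plans, the number of runs enters the bound.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $K$ with the following property. For all integers $n,t\ge1$, there is an NC-game with $n$ nodes, out-degree at most 2, and $\mathsf{mcg}(r)\ge(1-\varepsilon)n$ such that, for every integer $s\ge t$, the SUT has a randomized strategy against which every test plan of size at most $2^s$ covers at most*
$$K\,st\log^3\bigl(2+n/(st)\bigr)$$
*nodes in its first $b$ runs, except with probability at most $b\,2^{-t}$. For $s=t$, she can achieve this by drawing one memoryless deterministic strategy at the start.*

The choice $s=t=\lceil(a+1)\log n\rceil$ gives the bound $O(\log^5n)$ from the introduction. In the same game, covering a constant fraction of the nodes in $n^a$ runs, with constant probability against every SUT, requires $\Omega(n/\log n)$ bits. The SUT strategy in Theorem 2 does not depend on the plan, so the bound also applies to randomly generated suites.

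We now define the games and explain why they work. The proofs are in Appendix A. We do not optimize the constants, which are large.

### 5.1 The game graph

Let $A$ be a sufficiently large absolute integer constant, and let $D=\lceil4A/\varepsilon\rceil$. Given $L\ge1$, put $N=A\cdot4^L$. For $i\in[0,L]$, take disjoint sets $X_i$, called *layers*, and let
$$|X_i|=N2^{-i},\qquad \theta_i=4^{L-i},\qquad d_i=40i^2 .$$
We use maps $\Gamma_i:X_i\times[1,d_i]\to X_{i-1}$ for $i\in[1,L]$, and $\Gamma_0:X_0\times[1,D]\to[1,N]$. Lemma 1 shows that they can be chosen with two properties.

- **(P1)** If $Y\subseteq X_{i-1}$ and $|Y|\le\theta_{i-1}$, then fewer than $\theta_i$ elements $x\in X_i$ have $\Gamma_i(x,j)\in Y$ for six or more positions $j$.
- **(P2)** If $Y\subseteq X_0$ and $|Y|\ge\theta_0$, then $|\Gamma_0(Y\times[1,D])|>(1-\varepsilon/2)N$.

The graph has a parameter $T\ge1$ and three kinds of parts.

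*Tails.* There are $N$ disjoint paths of tester nodes, numbered from $1$ to $N$. The last node of each has an edge to $r$.

*Switches.* A switch for a list of $m$ tails is a path of $m$ tester nodes, whose $j$-th node also has an edge to the first node of the $j$-th tail in the list. For each $y\in X_0$ there is a switch for the tails $\Gamma_0(y,1),\ldots,\Gamma_0(y,D)$, called *exit* $y$. There is also a *master switch* for all $N$ tails. Switches are entered at their first node.

*Stages.* There are $T$ stages. Each has its own *gadget* for every $x\in X_i$ with $i\in[1,L]$. The gadget has tester nodes $p_{j,u}$ and SUT nodes $q_{j,u}$ for $j\in[1,d_i]$ and $u\in[0,5]$, and is entered at $p_{1,0}$. Its edges are as follows.

- At $p_{j,u}$, the tester may *offer* position $j$ by moving to $q_{j,u}$. If $u<5$, he may instead *veto* it by moving to $p_{j+1,u+1}$.
- At $q_{j,u}$, the SUT may *decline* by moving to $p_{j+1,u}$, or she may *accept*. Accepting leads to the gadget of $\Gamma_i(x,j)$ in the same stage if $i>1$, and to exit $\Gamma_1(x,j)$ if $i=1$.

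Every stage is entered at its gadget for a fixed $x^*\in X_L$, and $r$ is the entry of the first stage. The name $p_{d_i+1,u}$ stands for the entry of the next stage, or for the master switch in the last stage. Moving there is called *passing* the stage.

It remains to fix the sizes. A stage has $\sum_i 12d_i|X_i|\le480N\sum_{i\ge1} i^22^{-i}=2880N$ nodes. Hence the number of nodes outside the tails lies between $N$ and $HN$, where $H=2880T+D+1$.

Given $n$, choose the largest $L\ge1$ with $HN\le\varepsilon n/2$. Distribute the remaining nodes as evenly as possible over the tails. Every tail then has between $1$ and $n/N$ nodes, and the choice of $L$ gives
$$T\le n/N<8H/\varepsilon=O_\varepsilon(T).\tag{1}$$
We call this game $G(n,T)$. If no such $L$ exists, then $n=O_\varepsilon(T)$. We will use $T=1$ for Theorem 1 and $T=2t$ for Theorem 2, so in that case a cycle of $n$ nodes satisfies the theorem for large $K$.

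### 5.2 A large MCG

Call an exit *used* if all its tails are covered. Call a gadget *bad* if six or more of its positions lead to used exits or bad gadgets. As long as many tails are uncovered, (P2) says that few exits are used. By (P1), the bound on the number of bad gadgets then shrinks by a factor of four in each layer, and the entry gadget is not bad.

A tester who knows the covered set can therefore veto every position that leads to a bad gadget or a used exit. He covers a new tail in each run.

### 5.3 Confining a small plan

The SUT secretly picks a random path through the layers, and accepts only the positions on this path. A tester who does not know the path vetoes its position in layer $i$ with probability at most $5/d_i$. These probabilities sum to less than $1/4$.

Hence $s$ random paths are enough to stop each of $2^s$ deterministic test cases, and the gadgets and tails along these paths contain few nodes. Against a randomized plan, the SUT cannot tell in advance which path will work. The stages give her $T$ attempts in each run.

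## 6 Repetitive test selection near the MCG

Theorem 2 says nothing once $t$ exceeds $\sqrt n$. For nearly optimal coverage, a different construction handles up to $2^{\Omega(n)}$ runs.

**Theorem 3.** *There is a constant $\delta>0$ such that, for every sufficiently large $n$, some NC-game with $n$ nodes has the following property. For every suite of $M$ test cases, there is a memoryless deterministic SUT strategy against which, for every scheduler and every $b$, the probability of covering at least $\mathsf{mcg}(r)-\delta n$ nodes in $b$ runs is at most $Mb\,2^{-\delta n}$.*

In this game, the SUT picks a codeword of an error-correcting code, and some of its bits set the combination of a lock. The tester can learn the codeword, but he must carry it back through $r$ in order to use it. The SUT could keep the lock shut by blocking both values of one bit. The code makes this expensive, since she must then concede both values of linearly many bits.

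The proof is in Appendix B. The bound is tight for this game up to the constant in the exponent. A plan of size $2^n$ reaches the MCG in $n$ runs, and a random walk reaches it in $2^{O(n)}$ runs in expectation.

## 7 Conclusion

No improvement of the selection rule can make the repeated execution of a small suite approximate the MCG in all games. For deterministic plans, and for randomized plans with a polynomial budget, the guaranteed coverage can be as low as the logarithm of the suite size, up to factors polylogarithmic in $n$. Coverage far below the MCG may thus be caused by the size of the suite alone. The exact logarithmic factors remain open, as does the question of whether the product $st$ in Theorem 2 can be replaced by $s+t$.

# APPENDICES

## A Full proofs for the coverage of small test plans

### A.1 Existence of the maps

**Lemma 1.** *There is an absolute constant $A$ such that maps with (P1) and (P2) exist for all $L\ge1$ and $\varepsilon\in(0,1)$.*

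*Proof.* Choose all values of the maps uniformly and independently. Each map can be treated separately.

For (P1), fix $i\in[1,L]$. Put $\theta=\theta_i$ and $\rho=\theta_{i-1}/|X_{i-1}|=2^{1-i}/A$, so that $|X_i|/\theta=2/\rho$. It suffices to consider sets $Y$ of size exactly $\theta_{i-1}=4\theta$. There are at most $(e/\rho)^{4\theta}$ such sets, and at most $(2e/\rho)^\theta$ sets of $\theta$ elements of $X_i$. A fixed $x$ has six positions mapped into a fixed $Y$ with probability at most $(d_i\rho)^6$, independently for different $x$. So (P1) fails with probability at most
$$(e/\rho)^{4\theta}(2e/\rho)^\theta(d_i\rho)^{6\theta}
=\left(\frac{4e^5\,40^6\,i^{12}}{A\,2^i}\right)^{\theta}.$$
Since $i^{12}2^{-i}$ is bounded, a large absolute constant $A$ makes this less than 1 for all $i$.

If (P2) fails, then the images of some $\theta_0=N/A$ elements of $X_0$ avoid some set of at least $\varepsilon N/2$ tails. There are at most $4^N$ such pairs of sets. The probability of failure is thus at most $4^N\exp(-\varepsilon D\theta_0/2)\le4^Ne^{-2N}<1$. ∎

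### A.2 The MCG

**Lemma 2.** *In $G(n,T)$, we have $\mathsf{mcg}(r)\ge(1-\varepsilon)n$.*

*Proof.* Suppose that at most $(1-\varepsilon/2)N$ tails are covered at the start of a run. We show that the tester can cover another tail in this run.

Let $B_0\subseteq X_0$ be the set of exits all of whose tails are covered. By (P2), $|B_0|<\theta_0$. For $i\ge1$, let $B_i$ consist of those $x\in X_i$ with $\Gamma_i(x,j)\in B_{i-1}$ for six or more $j$. By (P1) and induction, $|B_i|<\theta_i$. Since $\theta_L=1$, we have $x^*\notin B_L$.

In a gadget for $x\in X_i\setminus B_i$, the tester vetoes exactly the positions $j$ with $\Gamma_i(x,j)\in B_{i-1}$. There are at most five of them. If the SUT accepts an offer, the play moves to an element of $X_{i-1}\setminus B_{i-1}$. Otherwise it moves to the gadget for $x^*$ in the next stage, or to the master switch.

The stages contain no cycle, so the run reaches an exit outside $B_0$ or the master switch. In either case the tester selects an uncovered tail, covers it, and returns to $r$.

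Eventually fewer than $\varepsilon N/2$ tails are uncovered. They contain at most $\varepsilon n/2$ nodes, and at most $\varepsilon n/2$ nodes lie outside the tails. ∎

### A.3 Seeds

**Definition 5.** *(Seed) A seed is a tuple $(j_L,\ldots,j_1)$ with $j_i\in[1,d_i]$. Its path is given by $x_L=x^*$ and $x_{i-1}=\Gamma_i(x_i,j_i)$. The SUT follows the seed in a stage if, in the gadgets of each layer $i$ of that stage, she accepts position $j_i$ and declines all others.* ∎

While she follows a seed, the play visits only the gadgets on its path. It leaves the stage by passing it, by reaching exit $x_0$, or by a restart.

**Lemma 3.** *Suppose that a play enters a stage, and that the SUT follows a uniformly random seed that is independent of the play so far and of the tester's strategy and coins. Then the stage is passed with probability at most $1/4$.*

*Proof.* Fix the play so far, the tester's strategy, and his coins. Fix $i$ and condition on $j_L,\ldots,j_{i+1}$. These data determine whether the play reaches layer $i$ during this visit to the stage, and with which history.

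If it does, let $J$ be the set of positions that the tester would veto in that gadget if all his offers were declined. Then $|J|\le5$, and $J$ does not depend on $j_i$.

If the stage is passed from this gadget, then all offers were in fact declined. Position $j_i$ was therefore vetoed, and $j_i\in J$. This has conditional probability at most $5/d_i$. Summing over $i$ gives at most $\sum_{i\ge1}1/(8i^2)=\pi^2/48<1/4$. ∎

**Lemma 4.** *Fix a list of $k$ seeds. Consider a play or play prefix of $G(n,T)$ that does not reach the master switch, and in which the SUT follows one of these seeds on every visit to a stage. Its coverage is $O_\varepsilon\bigl(kT\log^3(2+n/(kT))\bigr)$.*

*Proof.* In layer $i$ of each stage, the play visits at most $\min\{k,N2^{-i}\}$ gadgets, each with $480i^2$ nodes. Let $h=\lceil\log(2+N/k)\rceil$, so that $N\le k2^h$. Splitting the sum at $i=h$ gives
$$\sum_{i\ge1}i^2\min\{k,N2^{-i}\}\le kh^3+k\sum_{j\ge1}(h+j)^22^{-j}=k(h^3+h^2+4h+6)\le12kh^3 .$$
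So the stages contribute $O(kTh^3)$ nodes, and $N/k\le n/(kT)$ by (1).

The play also visits at most $k$ exits and at most $kD$ tails. These contain at most $kD(1+n/N)=O_\varepsilon(kT)$ nodes, again by (1). ∎

### A.4 Deterministic plans

*Proof of Theorem 1.* We use $G(n,1)$, whose MCG is large by Lemma 2. Fix a deterministic plan of size at most $2^s$, and draw $s$ seeds uniformly and independently.

By Lemma 3, a given test case passes the stage against all $s$ seeds with probability at most $4^{-s}$. Since $2^s4^{-s}<1$, we can fix the seeds so that every test case of the suite fails to pass against at least one of them.

The scheduler is deterministic, so the SUT can compute which test case is selected for each run. She follows a seed against which this test case does not pass. The master switch is never reached, and Lemma 4 with $k=s$ and $T=1$ gives the bound. ∎

### A.5 Randomized plans

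*Proof of Theorem 2.* We use $G(n,T)$ with $T=2t$, whose MCG is large by Lemma 2. Put $\ell=\lceil s/t\rceil$ and $k=4\ell T$. Since $s\ge t$, we have $8s\le k\le16s$.

At the start, the SUT draws a list $R$ of $k$ independent uniform seeds. Whenever a stage is entered, she draws a fresh uniform index in $[1,k]$ and follows the seed with that index. By Lemma 4, it suffices to show that the master switch is reached in the first $b$ runs with probability at most $b2^{-t}$.

For a test case $\tau$, let $P_\tau(R)$ be the probability, given $R$, that one run of $\tau$ passes all $T$ stages. We claim that
$$\mathbb E\bigl[P_\tau(R)^\ell\bigr]\le2^{-T\ell}.\tag{2}$$

The left side is the probability that $\ell$ runs of $\tau$ all pass all stages, where the runs share $R$ but use independent coins and indices. Perform these runs one after another, and reveal a seed of $R$ only when its index is first drawn.

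Consider any entry to a stage, and condition on everything revealed so far. Fewer than $\ell T=k/4$ indices have been drawn, so the new index is a repeat with probability at most $1/4$. If it is not a repeat, its seed is uniform and independent of the past, and Lemma 3 applies. The stage is thus passed with conditional probability at most $1/4+1/4$. Multiplying over the $\ell T$ stages proves (2).

Now let $\tau$ range over a suite of at most $2^s$ test cases. By Jensen's inequality and (2),
$$\mathbb E\Bigl[\max_\tau P_\tau(R)\Bigr]\le\Bigl(\sum_\tau\mathbb E\bigl[P_\tau(R)^\ell\bigr]\Bigr)^{1/\ell}\le2^{s/\ell-T}\le2^{-t}.$$

Each run of the actual plan uses fresh coins and indices. Given $R$, all earlier runs, and the scheduler's choice, it therefore reaches the master switch with probability at most $\max_\tau P_\tau(R)$. A union bound over $b$ runs, averaged over $R$, gives $b2^{-t}$.

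For $s=t$, the SUT can instead draw one independent uniform seed for each stage and always follow it there. Once the list $R$ of these seeds is drawn, this strategy is memoryless and deterministic. Applying Lemma 3 stage by stage gives $\mathbb E[P_\tau(R)]\le4^{-T}$, so $\mathbb E[\max_\tau P_\tau(R)]\le2^t4^{-2t}\le2^{-t}$. We conclude as before, using Lemma 4 with $k=T$. ∎

## B Full proof for test selection near the MCG

### B.1 The code

The following fact is standard (cf. [10]). We include a proof for completeness.

**Lemma 5.** *There is a constant $\gamma\in(0,1/16)$ such that, for every positive multiple $m$ of 4, there are at most $m/2$ nonempty subsets of $[1,m]$, called checks, with the following properties. Each check has at most 32 elements, and each element lies in at most 8 checks. Every nonempty $F\subseteq[1,m]$ with $|F|<\gamma m$ meets some check in exactly one element.*

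*Proof.* Take $m/4$ bins, and let each element join 8 bins, chosen uniformly and independently with repetition. Let $|F|=f<\gamma m$. If no bin contains exactly one element of $F$, then the $8f$ choices made by $F$ fall into at most $4f$ bins. The probability that this happens for some $F$ of size $f$ is at most
$$\binom mf\binom{m/4}{4f}\Bigl(\frac{16f}m\Bigr)^{8f}\le\bigl(e^5\,16^4\,(f/m)^3\bigr)^f\le4^{-f}$$
when $\gamma$ is small enough. The sum over $f\ge1$ is less than 1, so we can fix bins for which this never happens.

Split each bin with $a$ elements into $\lceil a/32\rceil$ checks of size at most 32. This yields at most $8m/32+m/4=m/2$ checks. If a bin meets $F$ in exactly one element, so does one of its parts. ∎

Call an assignment $\alpha:C\to\{0,1\}$ to a check $C$ *even* if it has an even number of ones. A *codeword* is a $z\in\{0,1\}^m$ whose restriction to every check is even. The codewords form a linear space over $\mathbb F_2$ of dimension at least $m/2$.

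Put $\lambda=\lfloor\gamma m/6\rfloor$. After renumbering the coordinates, we may assume that $(z_1,\ldots,z_\lambda)$ is uniform in $\{0,1\}^\lambda$ when $z$ is a uniform codeword.

### B.2 The game and its MCG

The game has a single *tail*, which is a path of tester nodes leading to $r$. Its other nodes are as follows, where $i\in[1,m]$, $\beta\in\{0,1\}$, and $C$ ranges over the checks.

- The tester node $r$ has successors $v_1,\ldots,v_m$ and $p_1$.
- The SUT node $v_i$ has the *literals* $(i,0)$ and $(i,1)$ as successors.
- The literal $(i,\beta)$ is a tester node. Its successors are $r$ and the nodes $(C,i,\beta)$ with $i\in C$.
- For $i\in C$, the node $(C,i,\beta)$ belongs to the SUT. Its successors are the first node of the tail and the nodes $(C,\alpha)$ with $\alpha$ even and $\alpha(i)=\beta$.
- For even $\alpha$, the tester node $(C,\alpha)$ has the successors $(j,\alpha(j))$ for $j\in C$.
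- The *lock* has, for $i\in[1,\lambda]$, a tester node $p_i$ with successors $q_{i,0}$ and $q_{i,1}$. The SUT node $q_{i,\beta}$ has successors $(i,\beta)$ and $p_{i+1}$. Here $p_{\lambda+1}$ is the first node of the tail.

There are at most $\kappa m$ nodes outside the tail, for an absolute constant $\kappa$. Given a large $n$, let $m$ be the largest multiple of 4 with $\kappa m\le n/2$, and put all remaining nodes on the tail. Then $m=\Theta(n)$. Define
$$B=1+2m+\sum_C(|C|+1).$$

**Lemma 6.** *In this game, $\mathsf{mcg}(r)\ge B+\gamma m$.*

*Proof.* We first show that every tester trap $P$ containing $r$ has at least $B+\gamma m$ nodes. There are at least $B+m$ nodes outside the tail, so the tail has at least $n/2\ge B+m$ nodes. If $P$ contains the first node of the tail, it contains the whole tail and we are done. Assume that it does not.

Then $P$ contains $r$, every $v_i$, and a literal for every $i$. It also contains a node $(C,i,\beta)$ for every check $C$ and $i\in C$, and a node $(C,\alpha)$ for every $C$. Let $F$ be the set of those $i$ with both literals in $P$. Counting these nodes gives $|P|\ge B+|F|$.

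We have $p_1\in P$ and $p_{\lambda+1}\notin P$. Take $i$ with $p_i\in P$ and $p_{i+1}\notin P$. Then $q_{i,0}$ and $q_{i,1}$ lie in $P$, and hence so do both literals of $i$. Thus $F\ne\emptyset$.

Suppose that $i\in F\cap C$ for some check $C$. Then $P$ contains $(C,i,0)$ and $(C,i,1)$, and therefore nodes $(C,\alpha)$ and $(C,\alpha')$ with $\alpha(i)\ne\alpha'(i)$. Both assignments are even, so they also differ at some $j\neq i$, and then $j\in F\cap C$. No check meets $F$ in exactly one element, so $|F|\ge\gamma m$ by Lemma 5. This proves the bound on traps.

We finish with the usual argument for re-initializable games [2]. From every node, the tester can force a return to $r$, because he can force the play to a literal or to the tail.

Suppose that the play is at $r$ and that the covered set $S$ has fewer than $B+\gamma m$ nodes. The nodes from which the SUT can keep the play inside $S$ forever form a tester trap contained in $S$. This trap is too small to contain $r$. By determinacy of reachability games, the tester can force a visit to a node outside $S$. He then returns to $r$ and repeats. ∎

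### B.3 The lower bound

*Proof of Theorem 3.* For a codeword $z$, let $\sigma_z$ be a memoryless SUT strategy with the moves
$$v_i\mapsto(i,z_i),\qquad (C,i,z_i)\mapsto(C,z|_C),\qquad q_{i,z_i}\mapsto(i,z_i),\qquad q_{i,1-z_i}\mapsto p_{i+1}.$$
Her other nodes are never reached.

Until the tail is entered, a play against $\sigma_z$ stays within the $3\lambda$ nodes of the lock and the $B$ nodes $r$, $v_i$, $(i,z_i)$, $(C,i,z_i)$, and $(C,z|_C)$. By Lemma 6, its coverage is at most $B+3\lambda\le\mathsf{mcg}(r)-\gamma m/2$.

Let $P_\tau(z)$ be the probability that one run of a test case $\tau$ enters the tail against $\sigma_z$. Such a run must begin with the move from $r$ to $p_1$, and must choose $q_{i,1-z_i}$ for every $i\in[1,\lambda]$. Once the coins of $\tau$ are fixed, there is at most one sequence of $\lambda$ choices that $\tau$ makes while the SUT keeps advancing through the lock. For a uniform codeword $z$, we therefore have $\mathbb E[P_\tau(z)]\le2^{-\lambda}$.

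Given a suite of $M$ test cases, we can thus fix $z$ with $\sum_\tau P_\tau(z)\le M2^{-\lambda}$. Against $\sigma_z$, each run enters the tail with conditional probability at most $M2^{-\lambda}$, whichever test case is selected. The tail is therefore entered within $b$ runs with probability at most $Mb2^{-\lambda}$.

Since $\lambda=\Theta(n)$, there is a constant $\delta>0$ with $\delta n\le\lambda<\gamma m/2$ for all large $n$. This proves the theorem. ∎

We finally justify the two upper bounds stated in Section 6. Let $S\ni r$ be a set of fewer than $\mathsf{mcg}(r)$ nodes. The tester can force the play from $r$ out of $S$, so he can do so with a memoryless strategy under which no node repeats.

One test case for each $S$, which follows this strategy and then restarts, gives a plan of size at most $2^n$ that reaches the MCG within $n$ runs.

All nodes other than $r$ have bounded out-degree. A uniform random walk therefore follows the strategy for the current covered set with probability at least $2^{-O(n)}$ in each run. Its runs end almost surely, because the tester can force a return to $r$ from every node. It thus reaches the MCG in $2^{O(n)}$ runs in expectation.
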